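# Nested Tâtonnement Is Universal in Cobb-Douglas Fisher Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Cobb-Douglas Fisher market has a unique competitive equilibrium, and tâtonnement adjusts each price toward it independently of the others. Viewing Fisher markets as min-max Stackelberg games, Goktas and Greenwald introduced nested tâtonnement, in which buyers learn their demands by projected gradient ascent on their budget sets. We ask which price dynamics this process can generate when the buyers' step sizes are proportional to the auctioneer's, and we show that it can generate essentially all of them. Given any continuous vector field that points into a box, we construct a Cobb-Douglas Fisher market in which some of the prices, suitably rescaled, follow that field to any prescribed accuracy. They do so for all time, from an open set of initial conditions, and with arbitrarily small or vanishing step sizes. The ratio of the step sizes and the length of the inner loop can be fixed in advance. This is a Sonnenschein–Mantel–Debreu theorem for markets that have a representative consumer. It implies that projected gradient descent ascent need not converge in these markets in last, best, or average iterates.

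## 1 Introduction

Fisher markets with homothetic utilities are a standard setting for positive results about price adjustment. In general exchange economies, excess demand is essentially arbitrary (Sonnenschein, 1972; Mantel, 1974; Debreu, 1974), and therefore so is tâtonnement. Fixed budgets and homothetic utilities remove this freedom: the buyers aggregate into a single consumer (Eisenberg, 1961), and tâtonnement descends a convex potential (Cheung et al., 2013). With Cobb-Douglas utilities, continuous-time tâtonnement is simply $\dot p_j=p_j^*/p_j-1$, where $\mathbf p^*$ is the equilibrium price vector.

Goktas and Greenwald (2021) identified this potential with the value function of a **convex-concave min-max Stackelberg game**, in which an auctioneer sets prices and the buyers respond within their budget sets. This led them to **nested tâtonnement**, in which buyers take projected gradient steps between price updates. They closed by asking whether gradient descent ascent, the version with one step per round, converges.

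In this paper, we ask a broader question: *which price dynamics can nested tâtonnement generate?* The game is zero-sum, and its value function is separable and strictly convex, so one might expect nothing worse than oscillations around the equilibrium. But the buyers' action sets move with the prices, and projecting onto a moving budget set creates income effects unrelated to the buyers' spending shares.

**Example 1.** Consider four goods and four buyers, both indexed by $\mathbb Z_4$. Buyer $a$ has budget 1 and utility $x_{a-1}^{1/6}x_a^{2/3}x_{a+1}^{1/6}$. All equilibrium prices are 1. Starting at equilibrium, raise the prices of the even goods by a small $q$ and lower those of the odd goods by $q$. Each even buyer now overspends by $q/3$, and each odd buyer underspends by $q/3$.

Project the bundles onto the new budget hyperplanes. To first order, an even buyer gives up $q/9$ of each of her three goods, and an odd buyer gains $q/9$ of each of hers. The demand for an even good changes by $-q/9+2q/9>0$. Thus demand rises for exactly the goods that became more expensive. We call this market the **ring**.

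### 1.1 Contributions

Our main result (Theorem 1) is that nested tâtonnement in Cobb-Douglas Fisher markets is universal: the ratios $p_j/p_j^*$ of any given number of goods can be made to follow any continuous vector field. For instance, they can trace the Lorenz equations, or remain forever near any one of finitely many prescribed points far from equilibrium (Corollary 2).

This answers the convergence question above in the negative. It also shows that the guarantee stated for projected gradient descent ascent by Goktas and Greenwald (2022, Theorem 4.4) does not hold (Corollary 3). It does not conflict with results that require buyers to nearly optimize in every round.

| Buyers' behavior | Within budget | Price dynamics |
|---|---|---|
| Exact demands | Yes | Descent on a convex potential (Cheung et al., 2013) |
| Gradient steps on the Lagrangian | No | Averages converge (Goktas et al., 2022) |
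| Gradient steps projected onto the budget set | Yes | Arbitrary (Theorem 1) |

*Table 1: Price dynamics in Cobb-Douglas Fisher markets.*

### 1.2 Related Work

Mantel (1976) extended the Sonnenschein–Mantel–Debreu theorem to homothetic preferences, using incomes that depend on prices. In our markets incomes are fixed, and aggregate demand is that of a single Cobb-Douglas consumer. For tâtonnement with exact homothetic demands, see Goktas et al. (2023). Gradient dynamics on the Lagrangian go back to Arrow et al. (1958).

Chaos in discrete-time market dynamics was established by Bala and Majumdar (1992) for exchange economies, and by Cheung et al. (2021) for firms with market power. Our results concern price-taking buyers, and they persist as the step sizes tend to zero.

The closest universality result is that of Andrade et al. (2021), who followed Smale (1976). They show that replicator dynamics in general matrix games approximate any $C^1$ flow, for a finite time and on an embedded submanifold. Our games are zero-sum with a strictly convex value function, and our conclusion holds on an open set of initial conditions for all time.

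Our proof borrows several standard ideas. The approximation of flows by recurrent networks is due to Funahashi and Nakamura (1993), and realization by fast auxiliary variables appears in Vakulenko (2000). Our density argument follows Cybenko (1989). We also use first-order averaging (Sanders et al., 2007) and the view of weakly coupled oscillators as neurons (Hoppensteadt and Izhikevich, 1997). What is new is the construction of such a network out of Cobb-Douglas buyers.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $\mathbf 1_B$ for the indicator vector of $B$, $|\cdot|$ for the Euclidean norm, and $\Pi_C$ for Euclidean projection onto $C$. Scalar functions act on vectors componentwise.

**Mathematical Definitions.** A **box** is a product of non-degenerate compact intervals. A vector field $F$ on a box $K$ is **inward** if, for every $j$, $F_j>0$ on the lower $j$th face and $F_j<0$ on the upper one. An **$\varepsilon$-solution** of $F$ is a continuous, piecewise linear curve $\mathbf y:[0,\infty)\to K$ with $|\dot{\mathbf y}-F(\mathbf y)|\le\varepsilon$ away from its breakpoints.

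Let $\Theta_1,\dots,\Theta_N$ be smooth functions on an open subset of a manifold. The set where all $\Theta_a\le0$ is a **trap** for a vector field if it is compact and each $\Theta_a$ has negative derivative along the field at every point of the set where $\Theta_a=0$. A point of the trap is **strict** if all $\Theta_a<0$ there.

### 2.1 Fisher Markets and Nested Tâtonnement

A **Cobb-Douglas Fisher market** has finitely many buyers $i$ and goods $j$, with one unit of each good. It is given by **coefficients** $c_{ij}\ge0$, with no zero row or column. Buyer $i$ has budget $b_i=\sum_jc_{ij}$ and utility $u_i(\mathbf x)=\prod_jx_j^{c_{ij}/b_i}$, and she **values** the goods in $S_i=\{j:c_{ij}>0\}$. Put $U_i(\mathbf x)=b_i\log u_i(\mathbf x)=\sum_{j\in S_i}c_{ij}\log x_j$.

The unique competitive equilibrium is $p_j^*=\sum_ic_{ij}$, $x_{ij}^*=c_{ij}/p_j^*$. It is the Stackelberg equilibrium of
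$$\min_{\mathbf p>0}\ \max_{\mathbf X\ge0:\ \mathbf X\mathbf p\le\mathbf b}f(\mathbf p,\mathbf X),\qquad f(\mathbf p,\mathbf X)=\sum_jp_j+\sum_iU_i(\mathbf x_i),$$
whose value function is $\sum_j(p_j-p_j^*\log p_j)$ plus a constant.

A **state** is a pair $(\mathbf p,\mathbf X)$ with $\mathbf p>0$, $x_{ij}>0$ for $j\in S_i$, and $x_{ij}=0$ otherwise. Open sets are taken in the space of states. Excess demand is $\mathbf z(\mathbf X)=\sum_i\mathbf x_i-\mathbf 1$.

> **Algorithm 1 (Nested Tâtonnement).**
> **Inputs:** a state $(\mathbf p^0,\mathbf X^0)$, step sizes $\eta_t>0$, a ratio $\rho>0$, an integer $r\ge1$.
> For $t=0,1,\dots$:
> 1. Each buyer obtains $\mathbf x_i^{t+1}$ from $\mathbf x_i^t$ by $r$ repetitions of
> $\mathbf x\leftarrow\Pi_{\{\mathbf x'\ge0:\ \mathbf p^t\cdot\mathbf x'\le b_i\}}\big(\mathbf x+\rho\eta_t\nabla U_i(\mathbf x)\big)$.
> 2. The auctioneer sets $\mathbf p^{t+1}=\max\{\mathbf p^t+\eta_t\mathbf z(\mathbf X^{t+1}),\mathbf 0\}$.

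This is the process of Goktas and Greenwald (2021), with proportional step sizes and with buyers keeping their bundles between rounds. The **simultaneous variant** uses $\mathbf z(\mathbf X^t)$ in Step 2. For $r=1$, it is the projected gradient descent ascent method GDALO of Goktas and Greenwald (2022). Unless we say otherwise, our results cover both variants.

Write $\tau_t=\eta_0+\dots+\eta_{t-1}$. Step sizes are **$\delta$-admissible** if $\eta_t\le\delta$ and $|\eta_{t+1}/\eta_t-1|\le\delta$ for all $t$, and $\tau_t\to\infty$. Small constant step sizes qualify, as does $\eta_t=(t+t_1)^{-1/2}$ for large $t_1$.

## 3 Universality

**Theorem 1.** *Fix $r\ge1$, $\rho>0$, a box $K\subset(1,\infty)^k$, a continuous inward field $F$ on $K$, and $\varepsilon>0$. There exist a Cobb-Douglas Fisher market, in which no buyer values more than four goods, and a constant $\sigma>0$ with the following property.*

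*For every $\mathbf y^\circ$ in the interior of $K$, there are $\delta>0$ and a non-empty open set of initial states from which every run of Algorithm 1 with $\delta$-admissible step sizes satisfies*
$$\left|\frac{p_j^t}{p_j^*}-y_j(\sigma\tau_t)\right|\le\varepsilon\qquad\text{for all }t\ge0\text{ and }j\in[k],$$
*for some $\varepsilon$-solution $\mathbf y$ of $F$ with $|\mathbf y(0)-\mathbf y^\circ|\le\varepsilon$.*

All proofs are given in the appendices.

A continuous field on any compact subset of $\mathbb R^k$ can be translated into $(1,\infty)^k$ and extended to an inward field on a larger box, so the hypotheses exclude no bounded dynamics. If $F$ is $L$-Lipschitz, Grönwall's inequality shows that on every time window of length $T$, however late, $\mathbf y$ is within $\varepsilon Te^{LT}$ of an exact orbit of $F$.

**Corollary 2.** *Fix $r$, $\rho$, $\varepsilon>0$, and a finite set $P\subset(1,\infty)^k$. There are a Cobb-Douglas Fisher market and $\delta>0$ such that, for each $\mathbf y^\circ\in P$, all $\delta$-admissible runs from some non-empty open set satisfy $|p_j^t/p_j^*-y_j^\circ|\le\varepsilon$ for all $t\ge0$ and $j\in[k]$.*

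Hence a price can exceed its equilibrium value by any given factor in every round. No selection or averaging of the iterates then recovers the equilibrium. Even the value of the game is missed:

**Corollary 3.** *There are a Cobb-Douglas Fisher market, an initial state, and $c>0$ such that, for all large $T$, the simultaneous variant with $r=\rho=1$ and $\eta_t=1/\sqrt T$ satisfies*
$$\frac1T\sum_{t=1}^Tf(\mathbf p^t,\mathbf X^t)\le f(\mathbf p^*,\mathbf X^*)-c.$$

Theorem 4.4 of Goktas and Greenwald (2022) asserts that this average is at least $f(\mathbf p^*,\mathbf X^*)-O(1/\sqrt T)$. That theorem assumes compact action sets and Slater's condition. Both can be imposed here without changing the runs or the equilibrium: confine the prices to a large positive box, and then confine the holdings of valued goods to a positive box whose interior contains all iterates and all demands at those prices.

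## 4 From Rings to Networks

### 4.1 The Flow

It is convenient to give each buyer her own **rate** $\gamma_i>0$ and to work in continuous time. On the manifold $\mathcal M$ of states at which all budgets bind, define the vector field $\mathcal V$ by
$$\dot{\mathbf p}=\mathbf z(\mathbf X),\qquad \dot x_{ij}=\gamma_i\Big(\frac{c_{ij}}{x_{ij}}-\mu_ip_j\Big)\quad(j\in S_i),\qquad \mu_i=\frac{\mathbf p\cdot\nabla U_i(\mathbf x_i)+\mathbf x_i\cdot\mathbf z(\mathbf X)/\gamma_i}{\sum_{j\in S_i}p_j^2}.\tag{1}$$
The multiplier $\mu_i$ is the one that keeps $\mathbf p\cdot\mathbf x_i$ constant. A trap for $\mathcal V$ is **regular** if all $\mu_i>0$ on it. Individual rates can be emulated by cloning buyers.

**Lemma 4.** *Let $\mathcal R$ be a regular trap with a strict point $\omega^\circ$, and suppose each $N_i=\gamma_i/(r\rho)$ is an integer. Replace buyer $i$ by $N_i$ clones with coefficients $c_{ij}/N_i$. Run Algorithm 1 with $\delta$-admissible step sizes, starting within $\delta$ of the state obtained from $\omega^\circ$ by dividing bundles equally among clones. Let $\omega^t=(\mathbf p^t,\bar{\mathbf X}^{t+1})$, where $\bar{\mathbf x}_i$ is the total bundle of the clones of $i$.*

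*If $\delta$ is small, there is $t_0$ with $\tau_{t_0}=O(\delta)$ such that $\omega^t=\omega^\circ+O(\delta)$ for $t\le t_0$, and*
$$\omega^t\in\mathcal R,\qquad\omega^{t+1}=\omega^t+\eta_t\big(\mathcal V(\omega^t)+O(\delta)\big)\qquad\text{for all }t\ge t_0.$$

### 4.2 Two Building Blocks

At one particular rate, the ring of Example 1 is an undamped oscillator to first order.

**Lemma 5.** *Let all four buyers of the ring have rate $\gamma$. Two eigenvalues of the linearization of (1) at equilibrium are the roots of $\lambda^2+(3\gamma-\frac19)\lambda+3\gamma$, and the other ten have negative real part. In particular, the equilibrium is unstable for $\gamma<1/27$, and these two eigenvalues are $\pm\mathrm i/3$ for $\gamma=1/27$.*

Let $\psi(v)=\sqrt{1+e^{2v}}$, an increasing diffeomorphism from $\mathbb R$ to $(1,\infty)$. A **network** with $n$ nodes is a vector field on $\mathbb R^n$ of the form
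$$\mathcal N_j(\mathbf v)=\frac{\lambda_j}{1+\psi(v_j)}+\sum_{l=1}^n\frac{A_{jl}}{\psi(v_l)^2},\qquad\lambda_j\in\mathbb Q_{>0},\ A_{jl}\in\mathbb Q.$$

**Lemma 6.** *Let $\Phi$ be a continuous inward field on a box $J\subset\mathbb R^k$, and let $\varepsilon'>0$. There are a network with $n\ge k$ nodes and a trap $D\subset J\times\mathbb R^{n-k}$ for it such that $|\mathcal N_j(\mathbf v)-\Phi_j(v_1,\dots,v_k)|\le\varepsilon'$ for all $\mathbf v\in D$ and $j\in[k]$. Every interior point of $J$ is the projection of a strict point of $D$.*

### 4.3 The Market

Fix a network, a positive integer $G_0$, and a small $h>0$ such that $1/h$ is an even integer. The market has one **node good** for each $j\in[n]$. Each node also has $M=h^{-7}/4$ rings, each with four goods of its own.

A **link** is a buyer attached to one ring and one node good $l$. She has a weight $w$, a gain $G$, and a pattern $\boldsymbol\chi\in\mathbb R_+^4$ with support $B$. Her coefficients are $w\chi_a$ on good $a$ of the ring and $h^5w$ on good $l$. Her rate is $h^7wG$. We use the patterns
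$$\boldsymbol\chi^0=(2,1,0,0),\qquad\boldsymbol\chi^+=(1,1,1,0),\qquad\boldsymbol\chi^-=(1,3,1,0).$$
Links always come in **quadruples**, with one link for each cyclic shift of the pattern. Let $\mathbf e=(1,-1,1,-1)$. For every link, $\kappa=\mathbf e\cdot\boldsymbol\chi$ is $\pm1$, and the values of $\kappa$ in a quadruple sum to zero. The product $\kappa\,(\mathbf e\cdot\mathbf 1_B)$ equals $0$, $+1$, and $-1$ for the shifts of $\boldsymbol\chi^0$, $\boldsymbol\chi^+$, and $\boldsymbol\chi^-$, respectively.

Each ring of node $j$ has the following buyers.

1. **Meters.** One quadruple with $l=j$, $w=h$, $G=G_0$, and pattern $\boldsymbol\chi^0$.
2. **Couplers.** Put $W_j=\lambda_j/G_0+2\sum_lA_{jl}$, and consider the list of triples $(l,W,G)$ given by
$$(l,\,-2A_{jl},\,G_0)\ \text{ for }l\in[n],\qquad(j,\,W_j,\,2G_0),\qquad(j,\,-W_j,\,G_0).$$
Each triple with $W\ne0$ yields a quadruple with node good $l$, weight $h^2|W|$, gain $G$, and pattern $\boldsymbol\chi^{\operatorname{sign}W}$.
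3. **Ring buyers.** The links place the same total coefficient $1-m=O(h)$ on each good of the ring. We add the four buyers of Example 1, with their coefficients multiplied by $m$ and with rate $m^2/27$.

All rates are rational. Ring goods have equilibrium price 1, and node goods have equilibrium price $h^{-1}(1+O(h))$. The list is chosen so that, for all positive $\Psi,\pi_1,\dots,\pi_n$,
$$\sum_{(l,W,G)}W\Big(\frac G{1+\Psi}-\frac1{2\pi_l^2}\Big)=\frac{\lambda_j}{1+\Psi}+\sum_l\frac{A_{jl}}{\pi_l^2}.\tag{2}$$

The intuition is as follows. When the prices in a ring oscillate with rescaled amplitude $R$, the projection makes each link's spending on her node good oscillate too. Gradient ascent equalizes only her average marginal utilities. Since marginal utility is convex, she overspends on the node good, by the factor $\sqrt{1+R^2}$. The meters thus turn amplitudes into node prices. Conversely, a node price determines how much of a budget shock a coupler passes back to her ring, so the couplers turn node prices into growth rates of amplitudes.

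**Proposition 7.** *Let $D$ be a trap for the network. There is $G_0$ such that, for all small $h$, the market has a regular trap $\mathcal R$ and a smooth map $\mathbf v$, defined near $\mathcal R$, with $\mathbf v(\mathcal R)\subset D$ and*
$$\dot{\mathbf v}=h^4\big(\mathcal N(\mathbf v)+O(h^{1/4})\big),\qquad p_j/p_j^*=\psi(v_j)+O(h^{1/4})\quad(j\in[n])$$
*on $\mathcal R$. Every strict point of $D$ is the image of a strict point of $\mathcal R$, and no point of $\mathcal R$ has allocation $\mathbf X^*$.*

## 5 Conclusion

We have shown that when buyers learn by projected gradient ascent, neither a representative consumer nor a strictly convex value function restricts the motion of a given set of prices. The cause is the dependence of the follower's action set on the leader's action.

Our markets are large, they depend on $r$ and $\rho$, and the prescribed goods account for a small share of total spending. It remains open whether universality holds for goods that account for a constant share of spending, and whether it holds for linear utilities.

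## A Omitted Proofs (Sections 4.1 and 4.2)

**Proof of Lemma 4.** We argue by induction on $t$, inside a fixed compact neighborhood of $\mathcal R$ in the state space on which all $\mu_i$ are positive. Implied constants do not depend on $t$ or $\delta$.

*Clones stay together.* Let $\mathbf x$ be $N_i$ times the bundle of a clone of $i$. Then $\mathbf x$ is updated as buyer $i$'s bundle would be, with step size $N_i\rho\eta_t$. For small steps, each coordinate of the gradient step has derivative in $[0,1]$, and projections are non-expansive. Hence distances between clones never increase, and $\mathbf x=\bar{\mathbf x}_i+O(\delta)$ throughout.

*One round.* The projection of a non-negative vector $\mathbf y$ onto a budget set is $\max\{\mathbf y-\nu\mathbf p,\mathbf 0\}$, where $\nu\ge0$, and $\nu=0$ if the budget ends up slack. Thus unvalued goods stay at zero. The first round moves bundles by $O(\delta)$. In each later round, the budget violation to be removed is $O(\eta_t)$, so bundles move by $O(\eta_t)$ and valued goods stay positive.

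In either variant, the passage from $\omega^t$ to $\omega^{t+1}$ therefore has the form
$$\mathbf p'=\mathbf p+\eta_t\big(\mathbf z+O(\delta)\big),\qquad x_j'=x_j+\eta_t\big(\gamma_ic_{ij}/\bar x_{ij}+O(\delta)\big)-\nu p_j\quad(j\in S_i),$$
where $0\le\nu=O(\eta_t)$ and $\mathbf z$ is evaluated at $\omega^t$. It follows that
$$\mathbf p'\cdot\mathbf x'-\mathbf p\cdot\mathbf x=(\eta_t\gamma_i\mu_i-\nu)\sum_{j\in S_i}p_j^2+O(\eta_t\delta).\tag{3}$$

*Budgets bind.* A gradient step increases spending, so a budget that binds after one inner step binds after the remaining ones. If $\mathbf x'$ is slack, then $\nu=0$, and (3) is at least $c\eta_t$ for a constant $c>0$. Consequently, a binding budget remains binding, and the initial slack of $O(\delta)$ disappears by a round $t_0$ with $\tau_{t_0}=O(\delta)$. Until then $\omega^t=\omega^\circ+O(\delta)$, so $\omega^{t_0}\in\mathcal R$. From then on, (3) vanishes. This gives $\nu=\eta_t(\gamma_i\mu_i+O(\delta))$, and averaging over clones gives the stated recursion.

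*The trap is invariant.* By compactness, there is $c'>0$ such that each defining function $\Theta_a$ has derivative at most $-c'$ along $\mathcal V$ wherever $\Theta_a\ge-c'$ in $\mathcal R$. For small $\delta$, one step decreases $\Theta_a$ at such points, and changes it by less than $c'$ elsewhere. Hence $\omega^{t+1}\in\mathcal R$. ∎

**Proof of Lemma 5.** Let $q_a$ be the deviation of price $a$ from 1. Let $\xi_a^0$ and $\xi_a^\pm$ be the deviations of buyer $a$'s holdings of goods $a$ and $a\pm1$. Put
$$d_a=\xi_a^0-\tfrac12(\xi_a^++\xi_a^-),\qquad o_a=\tfrac12(\xi_a^+-\xi_a^-),\qquad\iota_a=\tfrac23q_a+\tfrac16(q_{a+1}+q_{a-1}).$$
The linearized budget constraint is $\xi_a^0+\xi_a^++\xi_a^-=-\iota_a$. Hence $\xi_a^0=(2d_a-\iota_a)/3$ and $\xi_a^\pm=-(d_a+\iota_a)/3\pm o_a$. The linearization of (1) is
$$\dot q_a=\xi_a^0+\xi_{a-1}^++\xi_{a+1}^-,\qquad\dot\xi_a^0=-\gamma(\tfrac32\xi_a^0+q_a)-\nu_a,\qquad\dot\xi_a^\pm=-\gamma(6\xi_a^\pm+q_{a\pm1})-\nu_a,$$
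where the multiplier term $\nu_a$ cancels in $\dot d_a$ and $\dot o_a$. On the Fourier mode $a\mapsto e^{\mathrm i\alpha a}$, we obtain
$$\begin{aligned}\dot q&=\tfrac23(1-\cos\alpha)\,d-\tfrac19(1+2\cos\alpha)(2+\cos\alpha)\,q-2\mathrm i\sin\alpha\;o,\\ \dot d&=-\gamma\big(3d+(2-\tfrac12\cos\alpha)\,q\big),\\ \dot o&=-\gamma(6o+\mathrm i\sin\alpha\;q).\end{aligned}$$

For $\alpha=0$, the system is triangular with eigenvalues $-1$, $-3\gamma$, and $-6\gamma$. For $\alpha=\pm\pi/2$, the function $\gamma|q|^2+\frac13|d|^2+2|o|^2$ has derivative $-2\gamma(\frac29|q|^2+|d|^2+12|o|^2)$, so these modes are stable. For $\alpha=\pi$, the mode $\mathbf e$, we have $\dot o=-6\gamma o$ and
$$\dot q=\tfrac43d+\tfrac19q,\qquad\dot d=-\gamma\big(3d+\tfrac52q\big).\tag{4}$$
This system has trace $\frac19-3\gamma$ and determinant $3\gamma$. ∎

**Proof of Lemma 6.** Decrease $\varepsilon'$ so that $|\Phi_j|>\varepsilon'$ on both $j$th faces of $J$, for every $j$. The map $t_j=\psi(v_j)^{-2}$ takes $J$ homeomorphically onto a box $T\subset(0,1)^k$. Let
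$$\varphi(x)=\frac{x^2}{(1-x)^2}=\sum_{d\ge2}(d-1)x^d.$$

We claim that the functions $\mathbf t\mapsto\varphi(\mathbf a\cdot\mathbf t)$, for $\mathbf a\in(0,\frac1{2k})^k$, span a dense subspace of $C(T)$. Suppose a finite signed measure $\nu$ annihilates them. The function $\mathbf a\mapsto\int\varphi(\mathbf a\cdot\mathbf t)\,d\nu$ is analytic on $(-\frac1{2k},\frac1{2k})^k$ and vanishes on an open subset, so its Taylor coefficients at $\mathbf 0$ vanish. Hence $\nu$ annihilates all monomials of degree at least 2. Then $t_1^2\nu$ annihilates all polynomials, so $\nu=0$. The Hahn–Banach theorem gives the claim.

We can thus choose rational vectors $\mathbf a_{k+1},\dots,\mathbf a_n\in(0,\frac1{2k})^k$ and rational $A_{jl}$ such that
$$\Big|\frac1{1+\psi(v_j)}+\sum_{l>k}A_{jl}\,\varphi(\mathbf a_l\cdot\mathbf t)-\Phi_j\Big|\le\frac{\varepsilon'}2\qquad\text{on }J,\text{ for }j\in[k].$$
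For a positive integer $L$, define the network
$$\mathcal N_j=\frac1{1+\psi(v_j)}+\sum_{l>k}\frac{A_{jl}}{\psi(v_l)^2}\quad(j\le k),\qquad\mathcal N_l=L\Big(\frac1{1+\psi(v_l)}-\mathbf a_l\cdot\mathbf t\Big)\quad(l>k).$$
For $l>k$, $\mathcal N_l$ is strictly decreasing in $v_l$. Since $\mathbf a_l\cdot\mathbf t\in(0,\frac12)$, it has a unique zero $\bar v_l(v_1,\dots,v_k)$. This zero is smooth, is independent of $L$, and satisfies $\psi(\bar v_l)^{-2}=\varphi(\mathbf a_l\cdot\mathbf t)$.

Let $D$ be the set where $(v_1,\dots,v_k)\in J$ and $|v_l-\bar v_l|\le\delta'$ for all $l>k$. For small $\delta'$, the required approximation holds on $D$, and so the field points inward across the faces of $J$. Where $v_l-\bar v_l=\pm\delta'$, the component $\mathcal N_l$ has sign $\mp$ and magnitude at least a positive constant times $L$, while the derivative of $\bar v_l$ along $\mathcal N$ is bounded independently of $L$. Hence $D$ is a trap for large $L$. Over an interior point of $J$, setting $v_l=\bar v_l$ gives a strict point. ∎

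## B Omitted Proof of Proposition 7 (Section 4.3)

Implied constants may depend on the network and on $D$, but not on $h$ or on the ring under consideration. Note that each ring has a bounded number of links.

### B.1 Coordinates

Write the price of node good $l$ as $\pi_l/h$, and the prices in a ring as $1+h^5q_a$. Write a ring buyer's holdings as her equilibrium holdings plus $mh^5$ times a deviation, and form $\mathbf d$ and $\mathbf o$ from these deviations as in the proof of Lemma 5.

For a link, write her holding of good $a\in B$ as $w(\chi_a+h^5\xi_a)$, with $\xi_a=0$ for $a\notin B$. Write her spending on her node good as $h^5ws$. Her budget constraint becomes
$$s=\beta-\boldsymbol\chi\cdot\mathbf q-h^5\,\mathbf q\cdot\boldsymbol\xi,\qquad\text{where }\beta=1-\sum_a\xi_a.\tag{5}$$
Let $\bar\xi=(1-\beta)/|B|$ and $\boldsymbol\xi'=\boldsymbol\xi-\bar\xi\,\mathbf 1_B$.

For each ring, put $\mathbf g=m^{-1}\sum w\boldsymbol\xi$, the sum being over its links. Write $\hat q=\mathbf e\cdot\mathbf q/4$, and define $\hat d$ and $\hat g$ likewise. Define $R$, $\theta$, $\Psi$, and $\boldsymbol\zeta$ by
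$$Q=\hat q-\hat g=R\sin\theta,\qquad Y=4\hat d+\tfrac13\hat q+3\hat g=R\cos\theta,$$
$$\Psi=\sqrt{1+R^2},\qquad\boldsymbol\zeta=(\mathbf q-\hat q\mathbf e,\ \mathbf d-\hat d\mathbf e,\ \mathbf o).$$
The vector $\boldsymbol\zeta$ collects the ten stable directions of Lemma 5. Fix a norm $\|\cdot\|$ on them whose square is a strict quadratic Lyapunov function for the linearization at $\gamma=1/27$.

Choose a bounded open interval $I$ containing every coordinate of every point of $D$. Put
$$\psi_+=\sup_I\psi,\qquad s_0=\tfrac12\inf_{v\in I}\big(\psi(v)-e^v\big)\in(0,\tfrac12),\qquad G_0=\lceil3\psi_+^2\rceil.$$
Let $C_0$ be a constant depending only on $I$, to be chosen below. Let $\Omega\subset\mathcal M$ be the open set where, for all nodes, rings, and links,
$$\pi_l\in\psi(I),\quad\log R\in I,\quad\|\boldsymbol\zeta\|<2h^{1/2},\quad|\beta-\Psi|<s_0,\quad|\boldsymbol\xi'|<2C_0.$$
For small $h$, the variables $\pi_l$, $(R,\theta,\boldsymbol\zeta)$, and $(\beta,\boldsymbol\xi')$ are free coordinates on $\Omega$, because the budgets determine the remaining holdings. On $\Omega$ they are bounded, $\mathbf g=O(h)$, and
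$$\mathbf q=Q\mathbf e+O(h^{1/2}),\qquad s=\beta-\kappa R\sin\theta+O(h^{1/2}),\qquad s_0\le\beta-\kappa R\sin\theta\le3\psi_+.\tag{6}$$
In particular, all holdings of valued goods are positive.

### B.2 The Flow on $\Omega$

*Node goods.* A link demands $h^6ws/\pi_l$ of her node good. Good $j$ has $h^{-7}$ meters of weight $h$, and $O(h^{-7})$ couplers of weight $O(h^2)$. Writing $\bar s_j$ for the mean of $s$ over its meters, we get
$$\dot\pi_j=h\big(\bar s_j/\pi_j-1+O(h)\big).\tag{7}$$

*Rings.* Ring prices are $1+O(h^5)$ and have derivative $O(h^5)$, so ring buyers have $\mu=1+O(h^5)$. Let $\mathcal A$ be the linearization in Lemma 5 at $\gamma=1/27$. Substituting the coordinates into (1), with rate $m^2/27$, gives
$$\frac d{dt}(\mathbf q,\mathbf d,\mathbf o)=m\big(\mathcal A(\mathbf q,\mathbf d,\mathbf o)+(\mathbf g,\mathbf 0,\mathbf 0)\big)+O(h^5).$$
Using (4), we obtain
$$\dot{\boldsymbol\zeta}=m\mathcal A\boldsymbol\zeta+O(h),\qquad\dot{\mathbf q}=\tfrac13Y\mathbf e+O(h^{1/2}),\tag{8}$$
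$$\dot Q=\tfrac m3Y-\dot{\hat g}+O(h^5),\qquad\dot Y=-\tfrac m3Q+3\dot{\hat g}+O(h^5).\tag{9}$$

*Links.* For a link with multiplier $\mu$, the equations (1) read exactly
$$\dot\xi_a=Gh^2(1-\mu)-Gh^7\Big(\frac{\xi_a}{\chi_a+h^5\xi_a}+\mu q_a\Big)\quad(a\in B),\qquad\dot s=G\pi_l^2\Big(\frac1s-\mu\Big)+\frac{s\,\dot\pi_l}{\pi_l}.\tag{10}$$
Differentiating (5) gives $\dot s=-\boldsymbol\chi\cdot\dot{\mathbf q}+O(h^2(1+|\mu|))$. Comparing the two expressions for $\dot s$, and using (6)–(8),
$$\mu=\frac1{\beta-\kappa R\sin\theta}+\frac{\kappa R\cos\theta}{3G\pi_l^2}+O(h^{1/2}).\tag{11}$$
The first term is at least $1/(3\psi_+)$, and the second has magnitude at most $1/(9\psi_+)$. Hence all multipliers are positive on $\Omega$.

Moreover, $G(1-\mu)=H+O(h^{1/2})$, where
$$H=G\Big(1-\frac1{\beta-\kappa R\sin\theta}\Big)-\frac{\kappa R\cos\theta}{3\pi_l^2}.$$
Therefore
$$\dot\beta=-|B|h^2\big(H+O(h^{1/2})\big).\tag{12}$$

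Meters have $\mathbf e\cdot\mathbf 1_B=0$, so by (10) they contribute only $O(h^8)$ to $\dot{\hat g}$. Couplers have $w\,(\mathbf e\cdot\mathbf 1_B)=h^2W\kappa$. Thus $\dot{\hat g}=\frac14h^4\big(\sum W\kappa H+O(h^{1/2})\big)$, the sum being over the ring's couplers. In polar coordinates, (9) becomes
$$\dot\theta=\tfrac13+O(h),\qquad\frac d{dt}\log R=h^4\big(\Gamma+O(h^{1/2})\big),\qquad\Gamma=\frac{3\cos\theta-\sin\theta}{4R}\sum W\kappa H.\tag{13}$$

### B.3 Averaging

Let $\langle\cdot\rangle$ denote the mean over $\theta$. For $\beta>R$,
$$\Big\langle\frac1{\beta-\kappa R\sin\theta}\Big\rangle=\frac1{\sqrt{\beta^2-R^2}},\qquad\Big\langle\frac{\kappa R\sin\theta}{\beta-\kappa R\sin\theta}\Big\rangle=\frac\beta{\sqrt{\beta^2-R^2}}-1,\qquad\Big\langle\frac{\cos\theta}{\beta-\kappa R\sin\theta}\Big\rangle=0.$$
It follows that $\langle H\rangle=G\big(1-(\beta^2-R^2)^{-1/2}\big)$ and
$$\langle\Gamma\rangle=\frac14\sum W\left[\frac G{R^2}\Big(\frac\beta{\sqrt{\beta^2-R^2}}-1\Big)-\frac1{2\pi_l^2}\right].\tag{14}$$

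For $E\in\{H,\Gamma\}$, let $E^\sharp=3\int_0^\theta(E-\langle E\rangle)\,d\theta'$. This function is periodic in $\theta$, and it is bounded on $\Omega$ together with its first derivatives. Its other arguments are boundedly many of the coordinates $R$, $\beta$, and $\pi_l$, whose time derivatives are $O(h)$. Hence $\frac d{dt}E^\sharp=E-\langle E\rangle+O(h)$.

Define $\tilde\beta=\beta+|B|h^2H^\sharp$ for each link, and $v=\log R-h^4\Gamma^\sharp$ for each ring. By (12) and (13),
$$\dot{\tilde\beta}=|B|Gh^2\Big(\frac1{\sqrt{\beta^2-R^2}}-1+O(h^{1/2})\Big),\qquad\dot v=h^4\big(\langle\Gamma\rangle+O(h^{1/2})\big).\tag{15}$$

### B.4 The Trap

Let $v_j$ be the value of $v$ on the first ring of node $j$, and let $\bar\Psi_j$ be the mean of $\Psi$ over the rings of node $j$. Define $\mathcal R\subset\Omega$ by the following inequalities:

- (a) $|\boldsymbol\xi'|\le C_0$ for every link;
- (b) $\|\boldsymbol\zeta\|\le h^{1/2}$ for every ring;
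- (c) $|\tilde\beta-\Psi|\le h^{1/3}$ for every link;
- (d) $|\pi_j-\bar\Psi_j|\le h^{1/4}$ for every node;
- (e) $|v-v_j|\le h^{1/4}$ for every ring of every node $j$;
- (f) $\mathbf v=(v_1,\dots,v_n)\in D$.

Squaring (a)–(e) makes the defining functions smooth. For small $h$, these inequalities keep $\mathcal R$ away from the boundary of $\Omega$, so $\mathcal R$ is compact. We now check that the flow points strictly inward at any point of $\mathcal R$ where one of them is tight.

(a) The entries of $\boldsymbol\xi'$ sum to zero, and $\frac12\le\chi_a+h^5\xi_a\le4$ for $a\in B$. So (10) gives
$$\tfrac12\frac d{dt}|\boldsymbol\xi'|^2\le-Gh^7|\boldsymbol\xi'|\Big(\tfrac14|\boldsymbol\xi'|-4|\bar\xi|-|\mu||\mathbf q|\Big).$$
For small $h$, we have $|\bar\xi|\le\psi_+$, $|\mu|\le1/s_0+1$, and $|\mathbf q|\le2\psi_++1$. We choose $C_0$, depending only on these bounds, so that the right side is negative when $|\boldsymbol\xi'|=C_0$.

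(b) By (8), $\frac d{dt}\|\boldsymbol\zeta\|\le-c\|\boldsymbol\zeta\|+O(h)$ for a constant $c>0$. This is negative when $\|\boldsymbol\zeta\|=h^{1/2}$.

(c) If $\tilde\beta-\Psi=\pm h^{1/3}$, then $\beta-\Psi=\pm h^{1/3}+O(h^2)$. Since $\Psi^2-R^2=1$, (15) shows that $\dot{\tilde\beta}$ has sign $\mp$ and order $h^{7/3}$. By (13), $\dot\Psi=O(h^4)$.

(d) By (6) and (c), each meter has $s=\Psi-\kappa Q+O(h^{1/3})$. The terms $\kappa Q$ cancel within each quadruple, so (7) becomes
$$\dot\pi_j=h\big(\bar\Psi_j/\pi_j-1+O(h^{1/3})\big).$$
If $\pi_j-\bar\Psi_j=\pm h^{1/4}$, this has sign $\mp$ and order $h^{5/4}$, whereas $\bar\Psi_j$ has derivative $O(h^4)$.

(e) At $\beta=\Psi$, the first term in the bracket of (14) equals $G(\Psi-1)/R^2=G/(1+\Psi)$. Each triple $(l,W,G)$ contributes four couplers, and $\Psi=\psi(v)+O(h^4)$. Hence, by (c), (2), and (15), every ring of node $j$ satisfies
$$\dot v=h^4\Big(\frac{\lambda_j}{1+\psi(v)}+\sum_l\frac{A_{jl}}{\pi_l^2}+O(h^{1/3})\Big).\tag{16}$$
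The sum over $l$ cancels in $\dot v-\dot v_j$. The derivative of $\lambda_j/(1+\psi)$ is negative and bounded away from zero on $I$. So if $v-v_j=\pm h^{1/4}$, then $\dot v-\dot v_j$ has sign $\mp$.

(f) By (d) and (e), $\pi_l=\psi(v_l)+O(h^{1/4})$. Then (16) gives $\dot{\mathbf v}=h^4(\mathcal N(\mathbf v)+O(h^{1/4}))$. Since $D$ is a trap, and in particular compact, its defining functions strictly decrease wherever they vanish, provided $h$ is small.

Thus $\mathcal R$ is a regular trap, and on it $p_j/p_j^*=\pi_j(1+O(h))=\psi(v_j)+O(h^{1/4})$.

Given a strict point $\mathbf v^\circ$ of $D$, set $R=e^{v_j^\circ}$, $\theta=0$, and $\boldsymbol\zeta=\mathbf 0$ in every ring of node $j$. Set $\beta=\Psi$ and $\boldsymbol\xi'=\mathbf 0$ for every link, and set $\pi_j=\psi(v_j^\circ)$. Since $H^\sharp$ and $\Gamma^\sharp$ vanish at $\theta=0$, this is a strict point of $\mathcal R$ with $\mathbf v=\mathbf v^\circ$.

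Finally, the allocation $\mathbf X^*$ has $\beta=1$ for every link, whereas (c) forces $\beta>1$ on $\mathcal R$. ∎

## C Omitted Proofs (Section 3)

**Proof of Theorem 1.** Let $J=\psi^{-1}(K)$ and $\Phi_j(\mathbf v)=F_j(\psi(\mathbf v))/\psi'(v_j)$. This is a continuous inward field on $J$. Apply Lemma 6 and then Proposition 7, and put $\mathbf y=\psi(v_1,\dots,v_k)$, which maps $\mathcal R$ into $K$. Choosing first $\varepsilon'$ and then $h$ small, we ensure that on $\mathcal R$
$$|h^{-4}\dot{\mathbf y}-F(\mathbf y)|\le\varepsilon/2,\qquad|p_j/p_j^*-y_j|\le\varepsilon/2\quad(j\in[k]).$$
Every interior point $\mathbf y^\circ$ of $K$ is the image of a strict point $\omega^\circ$ of $\mathcal R$.

The rates are rational, so they are all integer multiples of some $\gamma>0$. Apply Lemma 4 with the ratio $\rho'=\gamma/r$. For $t\ge t_0$, the points $\mathbf y^t=\mathbf y(\omega^t)\in K$ satisfy
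$$\left|\frac{\mathbf y^{t+1}-\mathbf y^t}{h^4\eta_t}-F(\mathbf y^t)\right|\le\frac\varepsilon2+O(\delta),$$
where $h$ is now fixed. Interpolate these points linearly at the times $h^4\tau_t$, and extend the curve back to time 0 with slope $F(\mathbf y^{t_0})$. For small $\delta$, the extension stays in $K$, and uniform continuity of $F$ makes the curve an $\varepsilon$-solution. It starts within $O(\delta)$ of $\mathbf y^\circ$. It tracks the price ratios within $\varepsilon$ for all $t$, because $\omega^t\in\mathcal R$ for $t\ge t_0$ and $\omega^t=\omega^\circ+O(\delta)$ before that.

It remains to replace $\rho'$ by $\rho$. Multiply all coefficients, all prices, and the auctioneer's step sizes by $\alpha>0$, and divide the buyers' step sizes by $\alpha$. This changes neither the allocations nor the ratios $p_j^t/p_j^*$, and it turns $\rho'$ into $\rho'/\alpha^2$. Take $\alpha=\sqrt{\rho'/\rho}$ and $\sigma=h^4/\alpha$, and decrease $\delta$ accordingly. ∎

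**Remark.** The budgets in Theorem 1 can be made to sum to one. Taking $\gamma$ smaller makes $\alpha$, and hence the total budget, as small as we like. The remainder can be given to a new buyer who values only one new good.

**Proof of Corollary 2.** Choose a box in $(1,\infty)^k$ with $P$ in its interior, and a continuous inward field that equals $\mathbf y^\circ-\mathbf y$ near each $\mathbf y^\circ\in P$. For small $\varepsilon''\le\varepsilon/2$, an $\varepsilon''$-solution that starts within $\varepsilon''$ of $\mathbf y^\circ$ stays within $\varepsilon''$ of it. Apply Theorem 1 with accuracy $\varepsilon''$. ∎

**Proof of Corollary 3.** Take any market constructed in the proof of Theorem 1 for $r=\rho=1$, together with one of its initial states. For large $T$, the step sizes $\eta=1/\sqrt T$ are admissible. By Lemma 4 and Proposition 7, the iterates stay in a compact set of states, independent of $T$, on which $\mathbf X\ne\mathbf X^*$. On this set,
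$$\Delta(\mathbf X)=\sum_i\sum_{j\in S_i}c_{ij}\Big(\frac{x_{ij}}{x_{ij}^*}-1-\log\frac{x_{ij}}{x_{ij}^*}\Big)\ge2c$$
for some $c>0$. Direct expansion gives
$$f(\mathbf p,\mathbf X)-f(\mathbf p^*,\mathbf X^*)=-\Delta(\mathbf X)-(\mathbf p-\mathbf p^*)\cdot\mathbf z(\mathbf X)+\sum_i(\mathbf p\cdot\mathbf x_i-b_i).$$
For $t\ge1$, the bundle $\mathbf x_i^t$ is affordable at $\mathbf p^{t-1}$, so the last sum is at most $O(\eta)$. Prices stay positive, so $\mathbf p^{t+1}=\mathbf p^t+\eta\,\mathbf z(\mathbf X^t)$, and
$$(\mathbf p^t-\mathbf p^*)\cdot\mathbf z(\mathbf X^t)=\frac{|\mathbf p^{t+1}-\mathbf p^*|^2-|\mathbf p^t-\mathbf p^*|^2}{2\eta}+O(\eta).$$
This telescopes. The average of $f(\mathbf p^t,\mathbf X^t)-f(\mathbf p^*,\mathbf X^*)$ over $t\in[T]$ is therefore at most $-2c+O(1/\sqrt T)$. ∎
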